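\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\nt}[1]{\|#1\|_\tau}
\newcommand{\qed}{\hspace*{\fill}$\Box$\par\medskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Uncomputability in generalized rank-constrained\\ matrix approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best approximation of $A$ by $BXC$ in Frobenius norm, with $X$ of bounded rank, is given by an explicit formula, and treating $N$ copies of the data together does not lower the error per copy. We show that for two terms $X_1C_1+X_2C_2$ the optimal error per copy, as $N\to\infty$, cannot be computed by any algorithm, even within a fixed relative error. This holds already for the distributed Karhunen--Lo\`eve transform with two sensors and a correlation matrix of condition number at most $2$. For one term, we show that the least norm of a solution is NP-hard to approximate within any factor, and that no algorithm approximates its limit per copy within any factor.
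\\[\baselineskip] 2020 Mathematics Subject Classification: 15A18, 03D35, 65F55, 94A12.
\end{abstract}

\section{Introduction}

Write $\cR(m,n,k)$ for the set of matrices in $\C^{m\times n}$ whose rank does not exceed $k$. The Frobenius norm, the spectral norm and the Moore--Penrose inverse of $A$ are $\|A\|_F$, $\|A\|$ and $A^\dagger$. A \emph{projection} always means an orthogonal projection, and $P_{A,L}$, $P_{A,R}$ are the projections onto the ranges of $A$ and $A^*$. By $A_k$ we mean a singular value decomposition of $A$ truncated after $k$ terms. For square matrices of order $n$ put
$$
[Y,Z]:=YZ-ZY,\qquad \tau(Z):=\frac1n\tr Z,\qquad \nt{Z}:=\sqrt{\tau(Z^*Z)}.
$$
Thus $\nt{YZ}\le\|Y\|\,\nt{Z}$, and $\tau(PQ)=\nt{PQ}^2$ for projections $P,Q$.

The Eckart--Young theorem \cite{EY} was extended by Sondermann \cite{So} and by Friedland and Torokhti \cite{FT} to the problem
\begin{equation}\label{one}
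\min_{X\in\cR(p,q,k)}\|A-BXC\|_F .
\end{equation}
It is solved by
\begin{equation}\label{ft}
X=B^\dagger(P_{B,L}AP_{C,R})_kC^\dagger .
\end{equation}
See \cite{LL,WLL} for recent explicit solutions of this kind. In signal processing, (\ref{ft}) gives the best linear compression of a random vector observed by one sensor. Compressing a block of $N$ independent samples amounts to the substitution
\begin{equation}\label{block}
(A,B,C,k)\longmapsto(A\otimes I_N,\;B\otimes I_N,\;C\otimes I_N,\;kN).
\end{equation}
Formula (\ref{ft}) settles all block lengths at once, since it shows that $X\otimes I_N$ is a solution for the new data.

Two sensors that compress their observations separately lead to
\begin{equation}\label{two}
\min_{X_i\in\cR(m,q_i,k_i)}\|A-X_1C_1-X_2C_2\|_F .
\end{equation}
This is the distributed Karhunen--Lo\`eve problem of Gastpar, Dragotti and Vetterli \cite{GDV}. It is usually treated by solving (\ref{one}) for one term at a time \cite{GDV,GTS,SGL}, with no guarantee of a global minimum. It is NP-hard when the number of sensors is part of the input \cite{LGZ}, and its limit for long blocks was studied for special sources in \cite{RV}. One would like a counterpart of (\ref{ft}), or at least an expression for the least error that long blocks can achieve.

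We prove that no computable expression for this error exists. Earlier undecidability results in information theory include those for networks of unbounded size \cite{Li} and for channels with memory \cite{EP}. Here there are two encoders, the samples are independent, and the coding is linear.

The same obstruction is present in (\ref{one}) itself. In \cite{FT} the matrix (\ref{ft}) is also described as a solution of least norm. This is true when the truncation is unique, but Carere and Lie \cite{CL} pointed out that it fails in general. We show that the least norm cannot be recovered efficiently unless P${}={}$NP, and that its limit under (\ref{block}) is uncomputable.

The undecidable problem we start from is supplied by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}. Our main step is Theorem \ref{embed}, which places an arbitrary two-player game inside (\ref{two}), with errors independent of the block length and of the number of questions.

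\section{Main Results}

Let $n$ be even, let $E\in\R^{2n\times2n}$ be symmetric positive definite, and let $C_1$ and $C_2$ consist of the first and the last $n$ rows of $E^{1/2}$. Define
\begin{equation}\label{DN}
D_N(E):=\frac1N\min\big\|E^{1/2}\otimes I_N-X_1(C_1\otimes I_N)-X_2(C_2\otimes I_N)\big\|_F^2,
\end{equation}
where $X_1,X_2$ range over $\cR(2nN,nN,nN/2)$. Direct sums show that $ND_N(E)$ is subadditive in $N$. Hence
$$
D_\infty(E):=\lim_{N\to\infty}D_N(E)=\inf_N D_N(E).
$$

\begin{theo}\label{main}
There are an absolute constant $c\in(0,1)$ and an algorithm that assigns to each Turing machine a rational positive definite matrix $E$, of condition number at most $2$, and a rational $\theta>0$ such that
$$
D_\infty(E)\le\theta\ \mbox{ if the machine halts},\qquad
D_\infty(E)\ge(1+c)\theta\ \mbox{ otherwise}.
$$
In particular, no algorithm computes $D_\infty(E)$ with relative error at most $c/3$.
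\end{theo}

\begin{corol}\label{length}
There is no computable function $\psi$ such that every rational positive definite $E$ of condition number at most $2$ satisfies $D_N(E)\le(1+c/2)D_\infty(E)$ for some $N\le\psi(E)$.
\end{corol}

For the one-term problem, let $\mu_N$ be the least value of $\|X\|_F^2/N$ over all solutions $X$ of (\ref{one}) with the data (\ref{block}). By (\ref{ft}), a direct sum of solutions is a solution. So $\mu_\infty:=\lim\mu_N=\inf\mu_N$ exists.

\begin{theo}\label{norm}
Let the input consist of $A=I$, rational matrices $B,C$, a rank $k$, and an integer $\rho\ge2$ written in binary.
\begin{enumerate}
\item It is NP-hard to distinguish $\mu_1\le k$ from $\mu_1\ge\rho k$.
\item No algorithm distinguishes $\mu_\infty\le k$ from $\mu_\infty\ge\rho k$.
\end{enumerate}
In both reductions $\rho$ may be prescribed arbitrarily, and the first takes time polynomial in $\log\rho$.
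\end{theo}

The limits $D_\infty$ and $\mu_\infty$ do not change if the unknown matrices must be real. Indeed, replacing each complex entry by its real $2\times2$ representation doubles the block length, the ranks and the squared Frobenius norms.

In the proofs, a data matrix $M$ and its multiple $M\otimes I_N$ are denoted by the same letter, and $P':=I-P$ for a projection $P$. Each constant implied by $O(\cdot)$ can be computed from the parameters on which it is said to depend. \emph{No such constant depends on $N$.}

\subsection{Games and measurements}

A \emph{measurement} with $a$ outcomes is a list of $a$ projections with sum $I$. A \emph{game with $a$ answers} consists of pairs of questions $(x(s),y(s))$, $s=1,\ldots,m$, repetitions being allowed, and numbers $\lambda(s,\alpha,\beta)\in\{0,1\}$, $1\le\alpha,\beta\le a$. The value $1$ marks a losing pair of answers. A \emph{strategy} assigns a measurement $(P_{x,\alpha})_\alpha$ to each question $x$ of the first player and a measurement $(Q_{y,\beta})_\beta$ to each question $y$ of the second, all of one finite order. Its \emph{loss} is
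\begin{equation}\label{loss}
\frac1m\sum_{s=1}^m\sum_{\alpha,\beta=1}^a\lambda(s,\alpha,\beta)\,\tau(P_{x(s),\alpha}Q_{y(s),\beta}).
\end{equation}
This is the probability of losing when the players share a maximally entangled state. Let $\ell\in[0,1]$ be the infimum of the loss over strategies of all orders. We use the following known result.

\begin{theo}[\cite{JNVWY,DFN}]\label{mip}
There are an integer $a_0$, a rational $\ell_0\in(0,1)$, and an algorithm that assigns to each Turing machine a game with $a_0$ answers, such that some strategy has loss $0$ if the machine halts, and $\ell\ge\ell_0$ otherwise.
\end{theo}

Without a bound on the number of answers this is $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}. The bound is due to Dong, Fu, Natarajan, Qin, Xu and Yao \cite{DFN}; see also \cite{CM}. We need it only to make $c$ an absolute constant. The uncomputability of $D_\infty$ to prescribed accuracy, and Theorem \ref{norm}, do not depend on it.

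\begin{theo}\label{embed}
From $a$ and a rational $\eta\in(0,1)$ one can compute a rational $\gamma\in(0,\frac12]$ with the following property. From any game with $a$ answers one can compute an even $n$, a rational symmetric $E$ of order $2n$ with $\|E^{-1}-I\|\le\frac13$, and a rational $\omega$, such that
$$
\Big|\frac{D_\infty(E)}{n}-\omega-\gamma\ell\Big|\le\gamma\eta .
$$
\end{theo}

We shall pass from the game to a quadratic function of a bounded number of projections, then to a function of one projection, and then to (\ref{DN}). We begin with a rounding lemma of a standard kind, cf.\ \cite{KPS}.

\begin{lemma}\label{round}
Let $P_1,\ldots,P_a$ be projections, and let $Z_1,\ldots,Z_a$ be Hermitian elements of a matrix algebra $\cA$ containing $I$. Suppose that $\nt{\sum_\alpha P_\alpha-I}\le\kappa\le1$ and $\nt{P_\alpha-Z_\alpha}\le\kappa$ for all $\alpha$. Then $\cA$ contains a measurement $(\widehat P_\alpha)$ with $\nt{\widehat P_\alpha-P_\alpha}=O(\sqrt\kappa)$. The constant depends only on $a$.
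\end{lemma}

\textbf{Proof.}
We have $\sum_{\beta\ne\alpha}\nt{P_\beta P_\alpha}^2=\tau\big(P_\alpha(\sum_\beta P_\beta-I)\big)\le\kappa$. Hence $Z:=\sum_\beta\beta Z_\beta$ satisfies $\nt{(Z-\alpha I)P_\alpha}=O(\sqrt\kappa)$. Assign each eigenvalue of $Z$ to a nearest element of $\{1,\ldots,a\}$, and let $\widehat P_\alpha\in\cA$ be the spectral projection for the eigenvalues assigned to $\alpha$. The other eigenvalues are at distance at least $\frac12$ from $\alpha$, so
$$
\nt{(I-\widehat P_\alpha)P_\alpha}\le2\nt{(Z-\alpha I)P_\alpha}=O(\sqrt\kappa).
$$
Now use the identity
$$
\widehat P_\alpha-P_\alpha=\widehat P_\alpha\Big(I-\sum_\beta P_\beta\Big)
+\sum_{\beta\ne\alpha}\widehat P_\alpha(I-\widehat P_\beta)P_\beta-(I-\widehat P_\alpha)P_\alpha .
$$
\qed

\subsection{From a game to a bounded number of projections}

A \emph{quadratic function of type $(r,b)$} is an expression
\begin{equation}\label{quad}
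F(P_1,\ldots,P_r)=\sum_{i<j}\nt{P_iL_{ij}P_j}^2+\sum_i\tau(P_iH_i)+\varphi .
\end{equation}
Here $\varphi\in\R$, the matrices $L_{ij}$ and $H_i=H_i^*$ lie in $\R^{d\times d}$ and have spectral norm at most $b$, and $d$ is arbitrary. Let $F_N$ be the minimum of $F$ over all projections $P_1,\ldots,P_r$ of order $dN$, of any ranks.

\begin{lemma}\label{gamequad}
From $a$ and a rational $\eta>0$ one can compute $b$ such that from any game with $a$ answers one can compute a quadratic function of type $(44a,b)$, with algebraic coefficients, for which
$\ell-\eta\le\inf_NF_N\le\ell$.
\end{lemma}

\textbf{Proof.}
We shall store all the projections $P_{x,\alpha}$ with a given $\alpha$ along the diagonal of one matrix. This form will be enforced by commutation with seven orthogonal matrices.

\emph{Six matrices that enforce block diagonal form.}
Let $g_1,\ldots,g_6\in SL_3(\Z)$ be the elementary matrices, with one off-diagonal entry equal to $1$. Kazhdan's property (T) for $SL_3(\Z)$ \cite[Section 4.2]{BHV} states that there is an absolute $\kappa_0>0$ such that
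\begin{equation}\label{kazhdan}
\max_{1\le\nu\le6}\|\pi(g_\nu)v-v\|\ge\kappa_0\|v\|
\end{equation}
for all vectors $v$ of every unitary representation $\pi$ without nonzero invariant vectors. Its use to separate tuples of matrices follows \cite{Vo,Pi}.

Choose distinct primes $p_1,\ldots,p_m$. The group $SL_3(\Z)$ acts orthogonally on the real functions with zero sum on $(\Z/p_s)^3\setminus\{0\}$. Taking multiples of these representations, we obtain representations $\pi_1,\ldots,\pi_m$ by real orthogonal matrices of a common order $e$, with algebraic entries. Put $d=me$ and
$$
U_\nu:=\pi_1(g_\nu)\oplus\cdots\oplus\pi_m(g_\nu),\qquad\nu=1,\ldots,6 .
$$
View matrices of order $dN$ as $m\times m$ arrays of blocks of order $eN$. The group acts by conjugation on the arrays with zero diagonal blocks.

This action has no nonzero invariant vector. To see this, let $s\ne s'$ and consider the subgroup generated by the $p_{s'}$-th powers of $g_1,\ldots,g_6$. It acts trivially in $\pi_{s'}$. It maps onto $SL_3(\Z/p_s)$, which is transitive on nonzero vectors, so it fixes no nonzero vector of $\pi_s\otimes I_N$. The columns of the $(s,s')$ block of an invariant array are such fixed vectors, and therefore vanish.

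Let $P$ be any matrix of order $dN$ and $\Delta$ its block diagonal part. Since $[P-\Delta,U_\nu]$ is the off-diagonal part of $[P,U_\nu]$, inequality (\ref{kazhdan}) gives
\begin{equation}\label{offdiag}
\nt{P-\Delta}\le\kappa_0^{-1}\max_{\nu\le6}\nt{[P,U_\nu]} .
\end{equation}

\emph{A seventh matrix that equalizes blocks.}
The Hartley matrix of order $q$ has entries
$$
h_{jk}=q^{-1/2}\big(\cos(2\pi jk/q)+\sin(2\pi jk/q)\big),\qquad j,k\in\Z/q .
$$
It is orthogonal, and $h_{jk}^2=(1+\sin(4\pi jk/q))/q$. Also $\sum_{j,k}\sin^2(4\pi jk/q)\le q^2/2$, because each sum $\sum_k\cos(8\pi jk/q)$ equals $0$ or $q$. If the matrices $\Delta_j$ have zero sum, the Cauchy--Schwarz inequality therefore yields
\begin{align}
\sum_{j,k}h_{jk}^2\|\Delta_j-\Delta_k\|_F^2
&=2\sum_j\|\Delta_j\|_F^2-\frac2q\sum_{j,k}\sin\frac{4\pi jk}{q}\,\mathrm{Re}\tr(\Delta_j^*\Delta_k)\notag\\
&\ge(2-\sqrt2)\sum_j\|\Delta_j\|_F^2 .\label{hartley}
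\end{align}
The left side is the squared Frobenius norm of the commutator of $\bigoplus_j\Delta_j$ with $(h_{jk})\otimes I$. It is unchanged if the same matrix is added to every $\Delta_j$.

Let $U_7$ act as a Hartley matrix, tensored with $I_e$, on each set $\{s:x(s)=x\}$. Let $\cA$ be the algebra of block diagonal matrices whose $s$-th block depends only on $x(s)$. Averaging the blocks of $\Delta$ over each of these sets gives $\overline P\in\cA$, which is Hermitian if $P$ is. We have $\nt{[\Delta,U_7]}\le\nt{[P,U_7]}+2\nt{P-\Delta}$. So (\ref{offdiag}) and (\ref{hartley}) show that
\begin{equation}\label{gap}
\nt{P-\overline P}=O\Big(\max_{\nu\le7}\nt{[P,U_\nu]}\Big),
\end{equation}
with an absolute constant. For the second player use the same $U_1,\ldots,U_6$, and define the seventh matrix and the algebra by means of $y(s)$.

\emph{The function $F$.}
The principal variables are projections $P_\alpha,Q_\beta$, $1\le\alpha,\beta\le a$. For each principal variable $P$, and each of the seven matrices $U$ of its player, introduce three new projections $R_1,R_2,R_3$ and the penalty
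\begin{equation}\label{cycle}
\nt{U^*PU+R_1-I}^2+\nt{R_1+R_2-I}^2+\nt{R_2+R_3-I}^2+\nt{R_3+P-I}^2 .
\end{equation}
The alternating sum of the four matrices in (\ref{cycle}) is $U^*PU-P$. So the penalty is at least $\frac14\nt{[P,U]}^2$. If $[P,U]=0$, it vanishes for $R_1=R_3=P'$, $R_2=P$. There are $2a(1+21)=44a$ variables in all.

Let $S$ be the sum of all the penalties (\ref{cycle}) and of
$\nt{\sum_\alpha P_\alpha-I}^2+\nt{\sum_\beta Q_\beta-I}^2$.
With $\Lambda_{\alpha\beta}:=\bigoplus_s\lambda(s,\alpha,\beta)I_e$ and a positive integer $K$, set
\begin{equation}\label{defF}
F:=\sum_{\alpha,\beta}\nt{P_\alpha\Lambda_{\alpha\beta}Q_\beta}^2+KS .
\end{equation}
For projections and orthogonal $U$ we have
\begin{align*}
\nt{U^*PU+R-I}^2&=2\nt{PUR}^2-\tau(P)-\tau(R)+1,\\
\Big\|\sum_\alpha P_\alpha-I\Big\|_\tau^2&=2\sum_{\alpha<\beta}\nt{P_\alpha P_\beta}^2-\sum_\alpha\tau(P_\alpha)+1 .
\end{align*}
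Any two variables occur together in at most one term. Hence $F$ is of type $(44a,15K)$.

Given a strategy, take $P_\alpha=\bigoplus_sI_e\otimes P_{x(s),\alpha}$ and $Q_\beta=\bigoplus_sI_e\otimes Q_{y(s),\beta}$. Each commutes with the seven matrices of its player, so we can make $S=0$. Then $F$ equals the loss (\ref{loss}). Thus $\inf F_N\le\ell$.

For the lower bound we may assume $F\le1$, so that $S\le1/K$. Apply (\ref{gap}) and Lemma \ref{round} with $\kappa=O(K^{-1/2})$, taking $K$ large enough that $\kappa\le1$. They give measurements $(\widehat P_\alpha)$, $(\widehat Q_\beta)$ in the algebras of the two players, within $O(K^{-1/4})$ of $(P_\alpha)$, $(Q_\beta)$. Their diagonal blocks form a strategy of order $eN$, whose loss is the first sum in (\ref{defF}) evaluated at $\widehat P_\alpha,\widehat Q_\beta$. Therefore $F\ge\ell-O(K^{-1/4})$, with a constant depending only on $a$. Choose $K$ so that this error is at most $\eta$.
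\qed

\subsection{From several projections to two sensors}

The next two lemmas produce interactions as second order terms of a perturbation. The idea is akin to the perturbation gadgets of \cite{KKR}. Here the estimates have to hold for projections of every order.

Let $F$ in (\ref{quad}) be of type $(r,b)$. Put $n=2rd$, and $L_{ji}:=L_{ij}^*$ for $i<j$. Define real symmetric $2r\times2r$ block matrices $G,W,V$, with blocks of order $d$, by
$$
G=\diag(1,2,\ldots,2r)\otimes I_d,\qquad
W_{ij}=\frac{L_{ij}}{2|i-j|},\qquad
V_{ii}=H_i+\frac12\sum_{j\ne i}L_{ij}L_{ij}^* .
$$
In the last two formulas $i,j\le r$ and $i\ne j$. All other blocks of $W$ and $V$ are zero. For $0<\delta\le1$ let
\begin{equation}\label{defg}
g(P):=\nt{[G,P-\delta W]}^2+\delta^2\tau(PV),\qquad
\varphi_1:=\frac12\sum_{i<j}\nt{L_{ij}}^2-\varphi .
\end{equation}

\begin{lemma}\label{oneproj}
For each $N$, the minimum of $g$ over the projections of order $nN$ and rank $nN/2$ is
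$$
\frac{\delta^2}{2r}(F_N+\varphi_1)+O(\delta^3).
$$
The same estimate holds for the minimum over projections of all ranks. The constants depend only on $r$ and $b$.
\end{lemma}

\textbf{Proof.}
For a block diagonal projection $P_0=P_1\oplus\cdots\oplus P_{2r}$ define
$$
\cN(Z):=P_0ZP_0+P_0'ZP_0' .
$$
The map $\cN$ is an orthogonal projection for the trace inner product. It commutes with $Z\mapsto[G,Z]$, since $[G,P_0]=0$. Computing block by block,
$$
\nt{[G,\cN(W)]}^2=\frac1{4r}\sum_{i<j\le r}\big(\nt{P_iL_{ij}P_j}^2+\nt{P_i'L_{ij}P_j'}^2\big).
$$
Moreover $\nt{P'LQ'}^2=\nt{L}^2-\tau(PLL^*)-\tau(QL^*L)+\nt{PLQ}^2$. By the choice of $V$,
\begin{equation}\label{effective}
\nt{[G,\cN(W)]}^2+\tau(P_0V)=\frac1{2r}\big(F(P_1,\ldots,P_r)+\varphi_1\big).
\end{equation}

For the upper bound let $P_1,\ldots,P_r$ minimize $F$, and put $P_{r+i}=P_i'$. Then $P_0$ has rank $nN/2$. The matrix $\Omega=[W,P_0]$ is skew-Hermitian, and $[\Omega,P_0]=W-\cN(W)$. So the projection $P=\exp(\delta\Omega)P_0\exp(-\delta\Omega)$ satisfies
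$$
P-\delta W=P_0-\delta\cN(W)+O(\delta^2)
$$
in the spectral norm. Substitute this in (\ref{defg}) and use (\ref{effective}).

For the lower bound let $P$ minimize $g$ over projections of all ranks. From $g(P)\le g(0)=O(\delta^2)$ we get $\nt{[G,P]}=O(\delta)$. Let $\Delta$ be the block diagonal part of $P$. Distinct eigenvalues of $G$ differ by at least $1$, so $\nt{P-\Delta}=O(\delta)$. Let $P_0$ be the spectral projection of $\Delta$ for $[\frac12,1]$; it is block diagonal. Since $0\le\Delta\le I$ and $\min(u,1-u)^2\le u-u^2$ on $[0,1]$,
$$
\nt{\Delta-P_0}^2\le\tau(\Delta-\Delta^2)=\tau(P^2)-\tau(\Delta^2)=\nt{P-\Delta}^2 .
$$
Hence $Y:=P-P_0$ satisfies $\nt{Y}=O(\delta)$.

The matrix $Y$ need not be small in the spectral norm. However, $P^2=P$ reads $P_0Y+YP_0+Y^2=Y$, and this gives the exact relation
$$
\cN(Y)=P_0'Y^2P_0'-P_0Y^2P_0 .
$$
It follows that $|\tau(\cN(Y)Z)|\le\|Z\|\,\nt{Y}^2$ for every $Z$. Therefore
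\begin{align*}
\nt{[G,P-\delta W]}^2&\ge\nt{[G,\cN(Y)]-\delta[G,\cN(W)]}^2\\
&\ge\delta^2\nt{[G,\cN(W)]}^2-2\delta\,\big|\tau\big(\cN(Y)\,[G,[G,\cN(W)]]\big)\big|\\
&\ge\delta^2\nt{[G,\cN(W)]}^2-O(\delta^3).
\end{align*}
Finally $\tau(PV)=\tau(P_0V)+O(\delta)$, and (\ref{effective}) completes the proof.
\qed

\begin{lemma}\label{sensors}
Let $G,M$ be real symmetric matrices of even order $n$, with $G$ positive definite. Let $f_N$ be the minimum of
$$
f(P):=\nt{[G,P]}^2+\tau(PM)
$$
over the projections of order $nN$ and rank $nN/2$. Let $E$ be real symmetric and invertible, with
$$
\|E^{-1}-I-J\|\le\varepsilon^3,\qquad
J:=\begin{bmatrix}\varepsilon^2(G^2-\frac12M)&\varepsilon G\\ \varepsilon G&\varepsilon^2(G^2+\frac12M)\end{bmatrix}.
$$
If $\varepsilon>0$ is small enough, then $\|E^{-1}-I\|\le\frac13$ and, for all $N$,
$$
\frac{D_N(E)}n=1+\varepsilon^2\big(f_N-\tau(G^2+\tfrac12M)\big)+O(\varepsilon^3).
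$$
The threshold for $\varepsilon$ and the implied constant depend only on upper bounds for $\|G\|$ and $\|M\|$.
\end{lemma}

\textbf{Proof.}
The bound on $E^{-1}-I$ follows from $\|J\|=O(\varepsilon)$. Put $X=[X_1\;X_2]$. The residual in (\ref{DN}) is $(I-X)E^{1/2}$. The rank constraints hold exactly when $X\Pi=0$ for some $\Pi=P\oplus Q'$, where $P,Q$ are projections of order $nN$ and rank $nN/2$.

Fix $\Pi$, and use an orthonormal basis in which $\Pi=0\oplus I$. Minimizing $\|(I-X)E^{1/2}\|_F^2$ subject to $X\Pi=0$ is a linear least squares problem. Its value is
\begin{equation}\label{schur}
\mathcal{E}(P,Q):=\tr(E_{22}-E_{21}E_{11}^{-1}E_{12})=\tr\big(((E^{-1})_{22})^{-1}\big).
\end{equation}
The Neumann series gives
$$
\mathcal{E}(P,Q)=\tr\Pi-\tr(\Pi J)+\tr(\Pi J\Pi J)+O(\varepsilon^3nN).
$$
Here
\begin{align*}
\frac{\tr(\Pi J)}{nN}&=\varepsilon^2\tau\big(P(G^2-\tfrac12M)+Q'(G^2+\tfrac12M)\big),\\
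\frac{\tr(\Pi J\Pi J)}{nN}&=2\varepsilon^2\tau(PGQ'G)+O(\varepsilon^4).
\end{align*}
Use $\tau(PG^2)=\frac12\nt{[G,P]}^2+\tau(PGPG)$, and the same identity for $Q$. We obtain, for projections $P,Q$ of any ranks,
\begin{align}
\frac{\mathcal{E}(P,Q)}{nN}={}&1+\tau(P)-\tau(Q)-\varepsilon^2\tau(G^2+\tfrac12M)\notag\\
&+\varepsilon^2\Big(\frac{f(P)+f(Q)}2+\nt{G^{1/2}(P-Q)G^{1/2}}^2\Big)+O(\varepsilon^3).\label{expand}
\end{align}
When $\tau(P)=\tau(Q)=\frac12$, the expression in large parentheses is at least $f_N$. It equals $f_N$ when $P=Q$ minimizes $f$.
\qed

\textbf{Proof of Theorem \ref{embed}.}
Let $F$ be any quadratic function of type $(r,b)$, and define $G,W,V$ as above. With $M:=-2\delta[G,[G,W]]+\delta^2V$ we have
$$
g(P)=f(P)+\delta^2\nt{[G,W]}^2 .
$$
Both $\|G\|$ and $\|M\|$ are bounded in terms of $r,b$. Apply Lemmas \ref{oneproj} and \ref{sensors} with $\varepsilon=\delta^3$. For small $\delta$ and all $N$ they give
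\begin{equation}\label{transfer}
\frac{D_N(E)}n=\omega_0+\gamma\big(F_N+O(\delta)\big),\qquad\gamma:=\frac{\delta^8}{2r},
\end{equation}
where the implied constant depends only on $r,b$, and
$$
\omega_0:=1-\delta^6\tau(G^2+\tfrac12M)-\delta^8\nt{[G,W]}^2+\gamma\varphi_1 .
$$

Now take $F$ from Lemma \ref{gamequad}, with accuracy $\eta/3$. Then $r,b$ depend only on $a,\eta$. So we can choose a rational $\delta$, depending only on $a,\eta$, for which Lemma \ref{sensors} applies and the term $O(\delta)$ in (\ref{transfer}) is at most $\eta/3$ in absolute value. Compute a rational symmetric matrix within $\varepsilon^3$ of $I+J$, and let $E$ be its inverse. Compute a rational $\omega$ within $\gamma\eta/3$ of $\omega_0$. The theorem follows on taking the infimum over $N$ in (\ref{transfer}).
\qed

\textbf{Proof of Theorem \ref{main}.}
Apply Theorem \ref{embed} with $a=a_0$ and $\eta=\ell_0/3$ to the game of Theorem \ref{mip}. Then $\gamma$ is an absolute constant. The eigenvalues of $E^{-1}$ lie in $[\frac23,\frac43]$. So $E$ has condition number at most $2$, and (\ref{schur}) gives $\frac34n\le D_\infty(E)\le\frac32n$.

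Put $\theta=n(\omega+\gamma\eta)$. It is positive, because $\theta\ge D_\infty(E)-n\gamma\ell\ge n/4$. If the machine halts, then $\ell=0$ and $D_\infty(E)\le\theta$. Otherwise $\ell\ge3\eta$, and $D_\infty(E)\ge\theta+n\gamma\eta$. In this case $\theta\le\frac32n$, so $D_\infty(E)\ge(1+c)\theta$ with $c:=\frac23\gamma\eta$. Since $1+c/3<(1-c/3)(1+c)$, an approximation with relative error $c/3$ would decide the halting problem.
\qed

\textbf{Proof of Corollary \ref{length}.}
For each $N$, the number $D_N(E)$ can be computed to any accuracy, since (\ref{schur}) is an explicit Lipschitz function on a compact set of pairs of projections. If $\psi$ existed, we could therefore approximate $\min_{N\le\psi(E)}D_N(E)$. For the matrices of Theorem \ref{main}, this number is at most $(1+c/2)\theta$ if the machine halts, and at least $(1+c)\theta$ otherwise.
\qed

\subsection{The solution of least norm}

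\textbf{Proof of Theorem \ref{norm}.}
Take a simple graph on the vertices $1,\ldots,n$, and integers $1\le k\le n$ and $t\ge2$. Let $Y$ be $I_n$ stacked on the edge--vertex incidence matrix, whose entries are $0$ and $1$. Then $\Gamma:=Y^*Y\ge I$ and $1\le\Gamma_{ii}\le n$. For $i\ne j$, the entry $\Gamma_{ij}$ is $1$ if $ij$ is an edge and $0$ otherwise. Put
\begin{equation}\label{data}
T=\diag(t,t^2,\ldots,t^n),\qquad A=I,\qquad B=YT,\qquad C=T^{-1}Y^* .
\end{equation}

Consider block length $N$, and write $Z=TXT^{-1}$, so that $BXC=YZY^*$. The best approximations of $I$ of rank at most $kN$ are exactly the projections of rank $kN$. Some of them have the form $YZY^*$, as $Y$ has full column rank. Hence $X$ is a solution if and only if
\begin{equation}\label{sol}
Z=Z^*,\qquad Z\Gamma Z=Z,\qquad\tr(Z\Gamma)=kN .
\end{equation}
In that case $\|Z\|\le\|Y^\dagger\|^2\le1$. The blocks of order $N$ are related by $X_{ij}=t^{j-i}Z_{ij}$.

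Suppose first that there are projections $R_1,\ldots,R_n$ of order $N$ with
\begin{equation}\label{pack}
R_iR_j=0\ \mbox{ for every edge } ij,\qquad\sum_i\tau(R_i)=k .
\end{equation}
Then $X=Z=\bigoplus_iR_i/\Gamma_{ii}$ satisfies (\ref{sol}), and so $\mu_N\le k$.

Suppose next that $\mu_N<\rho k$, and let $X$ be a solution of least norm. Put $\xi=\sqrt{\rho k}/t$. For $i<j$ we have $\nt{Z_{ji}}=\nt{Z_{ij}}\le\xi$. In what follows, matrix errors are measured in $\nt{\cdot}$, and the implied constants are bounded by fixed polynomials in $n$. The $(i,j)$ block of $Z\Gamma Z$ is $\Gamma_{ij}Z_{ii}Z_{jj}+O(\xi)$. By (\ref{sol}), the Hermitian matrices $\widetilde R_i:=\Gamma_{ii}Z_{ii}$ satisfy $\widetilde R_i^2-\widetilde R_i=O(\xi)$, and they satisfy (\ref{pack}) up to errors $O(\xi)$.

Let $R_i$ be the spectral projection of $\widetilde R_i$ for $[\frac12,\infty)$. The distance from a real number $u$ to $\{0,1\}$ is at most $2|u^2-u|$, so $R_i-\widetilde R_i=O(\xi)$. Thus
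\begin{equation}\label{apack}
\nt{R_iR_j}=O(\xi)\ \mbox{ for every edge } ij,\qquad\sum_i\tau(R_i)=k+O(\xi).
\end{equation}

For part 1 let $N=1$, so that $R_i\in\{0,1\}$. Take $t$ to be $\rho$ times a sufficiently large fixed polynomial in $n$. Then the errors in (\ref{apack}) are less than $1$, and (\ref{apack}) implies (\ref{pack}). Hence $\mu_1\le k$ if the graph has an independent set of size $k$, and $\mu_1\ge\rho k$ if it has none. The size of the data (\ref{data}) is polynomial in $n$ and $\log\rho$. Since the independent set problem is NP-complete, part 1 follows.

For part 2 take the game of Theorem \ref{mip}. We use its graph, as in \cite{MRV}. Regard the question sets of the two players as disjoint, and let $k$ be the total number of questions. The vertices are the pairs $(q,\alpha)$ of a question and an answer. Join distinct vertices with the same question, and join $(x(s),\alpha)$ to $(y(s),\beta)$ whenever $\lambda(s,\alpha,\beta)=1$.

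A strategy of loss $0$ satisfies (\ref{pack}). So $\mu_\infty\le k$ if the machine halts. On the other hand, if $\mu_N<\rho k$ for some $N$, then (\ref{apack}) gives
$$
\sum_q\Big\|\sum_\alpha R_{q,\alpha}-I\Big\|_\tau^2
=k-\sum_{q,\alpha}\tau(R_{q,\alpha})+\sum_q\sum_{\alpha\ne\beta}\nt{R_{q,\alpha}R_{q,\beta}}^2=O(\xi)
$$
for $\xi\le1$. For small $\xi$, apply Lemma \ref{round} to each question, with $\cA=\C^{N\times N}$. It gives a strategy within $O(\xi^{1/4})$ of the $R_{q,\alpha}$. By (\ref{apack}) its loss is $O(\xi^{1/2})$. We can compute $t$, independently of $N$, so large that this loss is less than $\ell_0$. With this $t$, a machine that does not halt has $\mu_N\ge\rho k$ for every $N$.
\qed

\section{Examples}

First we spell out the meaning of (\ref{DN}) for the estimation of random vectors. Let $\y=(\y_1,\y_2)$ be a centered Gaussian vector with correlation matrix $E$, where $\y_1,\y_2\in\R^n$. Sensor $i$ sees its part of $N$ independent samples of $\y$, and transmits $nN/2$ linear combinations of these $nN$ numbers. A receiver estimates all the samples from the two messages. Then $D_\infty(E)$ is the infimum of the mean square error per sample. Theorem \ref{main} excludes every expression for it that could be evaluated by an algorithm, such as a semialgebraic minimization over auxiliary matrices whose sizes are computable from $n$. The theorem concerns linear compression, with $n$ part of the input. It makes no assertion about coding at a prescribed bit rate.

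Second, if $\y_1$ and $\y_2$ are uncorrelated, then (\ref{schur}) splits into two problems of the form (\ref{one}). So $D_N(E)=D_1(E)$ for all $N$. This value is the sum of the $n/2$ smallest eigenvalues of each of the two diagonal blocks of $E$. By decreasing $\delta$, and with it $c$, the matrices of Theorem \ref{main} can be placed in any prescribed spectral norm neighborhood of $I$. Thus arbitrarily weak correlation suffices for uncomputability.

Next, a gain from blocks can be seen in small dimension, without Theorem \ref{mip}. Take $r=3$, $d=1$ and
$$
F=\nt{P_1+P_2+P_3-\tfrac32I}^2=2\sum_{i<j}\nt{P_iP_j}^2-2\sum_i\tau(P_i)+\tfrac94 .
$$
Scalar projections give $F_1=\frac14$. The projections onto three lines in the plane at mutual angles of $60^\circ$ add up to $\frac32I$, so $F_2=0$. For small $\delta$, (\ref{transfer}) gives a $12\times12$ matrix $E$ with $D_2(E)<D_1(E)$. This gain cannot be obtained by compressing the samples one at a time with varying ranks. For such a scheme the terms $\tau(P)-\tau(Q)$ in (\ref{expand}) average to zero, and the lower bound of Lemma \ref{oneproj} holds for all ranks. Its error per sample is therefore at least $n\big(\omega_0+\gamma(\frac14-O(\delta))\big)$.

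Finally, consider the magic square game of Mermin and Peres, see \cite{CHTW}, in the form where one player fills a row and the other a column. It has six questions with four answers each. It has a strategy of loss $0$ of order $4$, but none of order $1$. Its graph gives data (\ref{data}) with $n=24$ and $k=6$, for which $\mu_4\le6$ for every $t$, while $\mu_1\to\infty$ as $t\to\infty$. Whichever truncation is chosen in (\ref{ft}), the matrix $X\otimes I_4$ solves the problem for four copies, and for large $t$ its norm exceeds the least norm of a solution by an arbitrarily large factor.

\end{document}
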